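# Online Multi-Asset Hedging within Position Limits: Competitive Ratios for Cylinders and Value at Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how cheaply a market maker can keep its net position within a limit when the client flow is arbitrary. The limit is the unit ball of a fixed norm. Trading costs are given by a second fixed norm, and the two norms agree up to a factor $\kappa$. The learner may use $A$ times the limit and is compared with the cheapest hedge in hindsight that respects the limit itself. We study the best competitive ratio that can be guaranteed independently of the number of assets. It is infinite for $A<2$, and it is $\Theta(\kappa^{1/\lfloor A/2\rfloor})$ for every fixed $A>2$ that is not an even integer. Separate limits on each asset, as in the cylinder hedging model, are already the worst case. An ellipsoidal Value at Risk limit is exponentially easier: the optimal ratio is $\Theta(1+\ln(2\kappa)/\ln A)$ whenever $A>1$ and $\kappa\ge 1/(A-1)$. It is attained by adding up hedges that are discounted at different rates. Finally, for $d$ currencies with equal individual limits and costs charged on currency pairs, we obtain the ratio $O(\varepsilon^{-1}\ln^2 d)$ with $A=1+\varepsilon\le2$, whatever the spreads.

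**Keywords:** Online Learning, Competitive Analysis, Convex Body Chasing, Discounting, Foreign Exchange, Risk Management, Hedging

## 1. Introduction

A Market Maker (MM) does not choose its position, which is built up by the orders of its clients. It controls the resulting risk by placing *hedges*, offsetting trades that hold the net position within a limit. Every hedge pays a spread, and that money is wasted if a later client order would have cancelled the exposure for free. If price changes have zero conditional mean, these payments are the only effect of hedging on expected profit. We therefore measure a strategy by its *competitive ratio*, the largest possible value of

$$\frac{\text{cost of the strategy}}{\text{cost of the cheapest admissible hedge in hindsight}}.$$

Al-baghdadi et al. (2022) study the *cylinder model*, which hedges a fraction of the position in one asset once a long or short limit is crossed. They merge a pool of such models using the Weak Aggregating Algorithm with discounting, and they evaluate profit and drawdown on Foreign Exchange (FX) data. They propose, as a next step, treating several currencies jointly, and they point to Value at Risk (VaR) as the usual way to account for correlations. We take up this multi-asset problem. We add proportional costs to the model, and we compete with all hedges that respect the limit, including those that know the future flow.

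Multi-currency hedging has been treated by stochastic control (Barzykin et al., 2022), and single-asset market making by prediction with expert advice (Abernethy and Kale, 2013). With arbitrary flow, our problem is an instance of *convex body chasing* (Friedman and Linial, 1993) in which all bodies are translates of one set. General bodies in dimension $d$ can be chased with ratio $O(d)$ (Argue et al., 2020b; Sellke, 2020), and this order is optimal in every norm (Christianson, 2026). Argue et al. (2020a) obtain dimension-free ratios for well-conditioned functions, with polynomial dependence on the condition number. Bhattacharya et al. (2023) show that a $(1+\varepsilon)$ relaxation gives a logarithmic ratio for packing and covering constraints under weighted $\ell_1$ costs. These are the closest results known to us. They do not determine what a relaxed limit buys when risk and cost are measured in unrelated norms.

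Table 1 gives our answer. Here $A$ is the multiple of the limit that the learner may use, and $\kappa$ is the distortion between the two norms. The first three rows are optimal ratios, taken in the worst case over the dimension and the cost norm. The last row is an upper bound.

Table 1: Competitive Ratios

| Limit | Cost | Range | Ratio |
|---|---|---|---|
| Any norm, or cylinders | Any norm | $1\le A<2$ | $\infty$ |
| Any norm, or cylinders | Any norm | fixed $A\in(2k,2k+2)$, $k=1,2,\ldots$ | $\Theta(\kappa^{1/k})$ |
| VaR | Any norm | $A>1$, $\kappa\ge1/(A-1)$ | $\Theta(1+\ln(2\kappa)/\ln A)$ |
| $d$ equal cylinders | Currency pairs | $A=1+\varepsilon\le 2$ | $O(\varepsilon^{-1}\ln^2d)$ |

Thus the exponent for cylinders is a step function of $A$, which drops at the even integers, and no constant relaxation removes the polynomial loss. Under a VaR limit, an arbitrarily small fixed relaxation leaves only a logarithmic loss.

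## 2. Cylinder Hedging Model in Several Assets

Positions are vectors in a finite-dimensional real space $V$. We write $p_t$ for the position created by clients and $x_t$ for the amount hedged, so the net position is $p_t-x_t$. A skew that shifts the permitted region without changing its shape can be absorbed into $p_t$.

Risk is measured by a norm $|\cdot|$, scaled so that the limit is 1. Two choices are of special interest.

* *Cylinders:* $|z|=\max_i|z_i|/L_i$, where $L_i>0$ is the limit on asset $i$.
* *VaR:* $|z|=\sqrt{z^\top\Sigma z}$ for a fixed positive definite $\Sigma$. Up to scale, this is the Value at Risk under centred Gaussian returns.

A trade $v$ costs $\|v\|$, where $\|\cdot\|$ is another norm. Any spanning family of instruments with positive symmetric proportional costs defines such a norm, namely the cost of the cheapest way to assemble $v$. We say that the *distortion* is at most $\kappa\ge1$ if, after rescaling the cost,

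$$|v|\le\|v\|\le\kappa|v|\qquad\text{for all }v\in V. \tag{1}$$

For example, $d$ instruments with equal spreads under a VaR limit have distortion at most $\sqrt{d\chi}$, where $\chi$ is the condition number of $\Sigma$.

A direct extension of the cylinder model hedges a fraction of the net position vector whenever its risk exceeds $A$. This is expensive even with two assets. Take $|z|=\max(|z_1|,|z_2|)$ and $\|v\|=\max(|v_1|,\kappa|v_2|)$. In each round, let the clients raise the first net coordinate to $2A$ and set $p_{t,2}=\pm1$, with sign opposite to that of $x_{t-1,2}$. The rule must hedge at least half of the net position, and so pays at least $\kappa/2$. Hedging all of the first asset and none of the second respects the limit 1 and costs at most $2A$ per round. The ratio is therefore at least $\kappa/(4A)$.

## 3. Hedging Algorithms

In this section we set out the framework and give three algorithms. Their guarantees are proved in Appendices A to C.

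### 3.1. Online Hedging Framework

The learner $\mathcal L$ knows the two norms and $A\ge1$, and acts according to Protocol 1.

**Protocol 1** Online Hedging

> let $p_0=x_0=0$
>
> **for** $t=1,2,\ldots$ **do**
> 1. nature announces $p_t\in V$
> 2. $\mathcal L$ chooses $x_t\in V$ with $|p_t-x_t|\le A$
> 3. $\mathcal L$ pays $\|x_t-x_{t-1}\|$

Let $\mathrm{Cost}_T(\mathcal L)=\sum_{t\le T}\|x_t-x_{t-1}\|$. A path $y$ is *admissible* if $y_0=0$ and $|p_t-y_t|\le1$ for all $t$. Let $\mathrm{Opt}_T$ be the least cost of an admissible path over $T$ rounds. The learner has *ratio* $C$ if $\mathrm{Cost}_T(\mathcal L)\le C\,\mathrm{Opt}_T$ for every flow and every $T$.

For a given pair of norms, consider the infimum of the attainable ratios. We denote by $R(A,\kappa)$ its supremum over all spaces $V$ and all pairs satisfying (1). Restricting the risk norm to cylinders or to VaR defines $R_{\rm cyl}(A,\kappa)$ and $R_{\rm VaR}(A,\kappa)$.

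**Remark 1** *Randomisation does not help. By convexity, the expected position of a randomised learner respects the same limit and costs no more than that learner does on average.*

### 3.2. Arbitrary Limits

The first algorithm uses the hindsight cost as a clock. Interpolate $p$ linearly between rounds. For real $s\in(t-1,t]$, let $\mathrm{Opt}(s)$ be the optimum for the flow $p_1,\ldots,p_{t-1},p(s)$, and let $\mathrm{Opt}(0)=0$. Given $\varepsilon>0$, define *checkpoints*

$$s_i=\min\{s:\mathrm{Opt}(s)=i\varepsilon\}.$$

When $s_j$ is reached, fix an optimal path $y^{(j)}$ on $[0,s_j]$, also interpolated linearly. For $i\le j$, put

$$w(i,j)=y^{(j)}(s_j)-y^{(j)}(s_i).$$

This is the trade that hindsight, at checkpoint $j$, recommends for the period since checkpoint $i$. The learner holds a few such trades and revises them like the digits of a counter. The counter is borrowed from the dynamic data structures of Bentley and Saxe (1980).

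**Algorithm 1** Hedging by Revision

> **Parameters:** an integer $k\ge1$, $\varepsilon>0$, $b=\lceil(\kappa/\varepsilon)^{1/k}\rceil$
>
> **for** $t=1,2,\ldots$ **do**
> 1. read $p_t$ and let $i=\lfloor\mathrm{Opt}_t/\varepsilon\rfloor$
> 2. for $l=0,\ldots,k-1$, let $i_l$ be $i$ rounded down to a multiple of $b^{k-1-l}$
> 3. output $x_t=p(s_{i_0})+\sum_{l=1}^{k-1}w(i_{l-1},i_l)$

**Theorem 2** *For every pair of norms satisfying (1) and every flow, Algorithm 1 keeps $|p_t-x_t|\le2k+\varepsilon$ and ensures*

$$\mathrm{Cost}_T(\mathcal L)\le\Big(1+2k\big\lceil(\kappa/\varepsilon)^{1/k}\big\rceil\Big)\mathrm{Opt}_T$$

*for all $T$.*

### 3.3. Discounted Books for Value at Risk

Now let $|\cdot|$ come from an inner product $\langle\cdot,\cdot\rangle$, and let $A=1+\varepsilon$. The second algorithm splits the hedge into *books*, each of which unwinds its holdings at its own discount rate. The books are updated in *steps*, which occur only while the limit $A$ is exceeded. Steps are numbered $s=1,2,\ldots$ consecutively across rounds.

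For a sequence $f$ vanishing at $s\le0$, define the exponential moving average $E_\gamma f$ by

$$(E_\gamma f)_{s+1}=(1-\gamma)(E_\gamma f)_s+\gamma f_s,\qquad (E_\gamma f)_s=0\ \text{ for }s\le1.$$

Take the parameters

$$b=3+\varepsilon,\qquad\eta=\frac{\varepsilon}{64},\qquad\delta=\frac{\eta}{10(b+1)},\qquad J=\max(1,\lceil\log_b\kappa\rceil),$$

and write $\gamma_i=\delta b^{-i}$ and $G_i=E_{\gamma_i}$. For the books $j=1,\ldots,J$, put

$$\beta_j=b^{-j-1},\qquad\theta_j=b\beta_j,\qquad M_j=(b+1)(G_{j-1}-G_j).$$

One further book has $\beta_{J+1}=\beta_J$, $\theta_{J+1}=0$ and $M_{J+1}=G_J$. For every book, let $F_j=3E_{\beta_j}-2E_{\beta_j}^2$.

**Algorithm 2** Hedging with Discounted Books

> let $s=1$ and $x^j_1=0$ for all $j$; write $X_s=\sum_{j=1}^{J+1}x^j_s$
>
> **for** $t=1,2,\ldots$ read $p_t$, and repeat the following **while** $|p_t-X_s|>1+\varepsilon$:
> 1. let $n_s=(p_t-X_s)/|p_t-X_s|$ and $c_s=p_t-n_s$
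> 2. for each $j$, let $r^j_s=(1-\delta)x^j_s+\delta(M_jc)_s+\eta(F_jn)_s$
> 3. for each $j$, let $w^j_s=\arg\min_w\{\theta_j\|w\|+|w-r^j_s|^2/(2\eta)\}$
> 4. for each $j$, let $x^j_{s+1}=(1-\beta_j)x^j_s+\beta_jw^j_s$
> 5. increase $s$ by 1
>
> when the loop ends, output $x_t=X_s$

The difference of moving averages $M_j$ assigns one band of time scales to book $j$. The term $F_jn$ forecasts the direction of coming breaches. Line 3 suppresses holdings that are too expensive for that time scale.

Several ingredients are familiar. Discounting in online learning is studied by Chernov and Zhdanov (2010), and Kapralov and Panigrahy (2011) combine several discount rates. Forecasting the next gradient is the optimistic method of Rakhlin and Sridharan (2013). Our proof treats the algorithm as linear filters in feedback with a subgradient, in the spirit of Lessard et al. (2016). Its main point is that the errors of all the books together admit a bound independent of their number.

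**Theorem 3** *Let the risk norm be Euclidean and let (1) hold. For every $\varepsilon>0$ and every flow, each round of Algorithm 2 terminates with $|p_t-x_t|\le1+\varepsilon$, and*

$$\mathrm{Cost}_T(\mathcal L)\le\big(1+5120(1+4/\varepsilon)J\big)\mathrm{Opt}_T$$

*for all $T$. This ratio is $O(1+\ln(2\kappa)/\ln(1+\varepsilon))$ with an absolute constant.*

### 3.4. Cylinders on Currency Pairs

Consider $d\ge2$ currencies, expressed in a common unit at fixed reference rates. Trades exchange one currency for another, so $V=\{v\in\mathbb R^d:\sum_iv_i=0\}$. Let the metric $\rho(i,j)$ be the unit cost of the cheapest chain of conversions between $i$ and $j$. The cost of a trade is the transportation norm

$$\|v\|_\rho=\min\Big\{\sum_{i,j}\pi_{ij}\rho(i,j):\ \pi\ge0,\ v=\sum_{i,j}\pi_{ij}(\mathbf e_i-\mathbf e_j)\Big\}.$$

Risk is measured by cylinders with limits $L_1,\ldots,L_d$.

We use the theorem of Fakcharoenphol et al. (2004): for every metric $\rho$ on $d$ points there is a random ultrametric $\tau\ge\rho$ with $\mathbb E\,\tau(i,j)\le O(\ln d)\rho(i,j)$ for all $i,j$. By rescaling $\rho$, rounding $\tau$ up and truncating it, we may assume that the nonzero values of $\tau$ lie in $\{2,4,\ldots,2^h\}$ for a fixed $h$. Then $\tau$ has finitely many possible values.

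Fix one of them. For $s=0,\ldots,h$, the sets $\{j:\tau(i,j)\le2^s\}$ partition the currencies into classes. Let $\nu_{i,s}$ be the probability vector proportional to $L$ on the class of $i$, and let $(P_sf)_i=\sum_j\nu_{i,s}(j)f_j$. Put $Q_s=P_{s-1}-P_s$ and

$$g_i=\sum_{s=1}^h2^{-s}(\nu_{i,s-1}-\nu_{i,s}),\qquad\Phi(v)=\frac12\sum_{s=1}^h2^s\sum_jL_j\big(Q_s(v/L)\big)_j^2,$$

where $v/L$ is taken coordinatewise. The trade $g_i$ passes exposure from currency $i$ to the others, favouring those that are cheap to reach. Hierarchical potentials of this kind, with entropy in place of squares, are used by Bubeck et al. (2018) and Coester and Lee (2019).

**Algorithm 3** Currency Cylinder Model

> keep a hedge $x^\tau$, initially 0, for every value of $\tau$
>
> **for** $t=1,2,\ldots$ **do**
> 1. move $p$ along the segment from $p_{t-1}$ to $p_t$ in increments of risk at most 1
> 2. after each increment and for each $\tau$, while some $i$ has $|p_i-x^\tau_i|>(1+\varepsilon)L_i$, add $\operatorname{sign}(p_i-x_i^\tau)\,\varepsilon g_i/(2\Phi(g_i))$ to $x^\tau$
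> 3. output $x_t=\mathbb E\,x^\tau$

**Theorem 4** *Let $0<\varepsilon\le1$ and $\Lambda=\ln(\sum_iL_i/\min_iL_i)$. For every metric $\rho$ and every flow, each round of Algorithm 3 terminates with $|p_t-x_t|\le1+\varepsilon$. The algorithm has ratio $O(\varepsilon^{-1}\Lambda\ln d)$, which is $O(\varepsilon^{-1}\ln^2d)$ for equal limits.*

## 4. Lower Bounds

We now show that Algorithms 1 and 2 are optimal in the ranges of Table 1. The dimension in the constructions grows with the ratio being forced. This is unavoidable, since the ratio $d$ is always attainable (Sellke, 2020). The proofs are in Appendices D and E.

### 4.1. Cylinders

**Theorem 5** *Let $k\ge0$ and $m\ge1$ be integers, and let $1\le A<2k+2$. Consider unit cylinders on $d=m^{2k+1}$ assets. There is a cost norm of distortion at most $m^k$ for which every learner has ratio at least*

$$\frac{2k+2-A}{(k+1)(2k+1)}\,m.$$

*For the standard Euclidean cost norm, the same bound holds with $m$ replaced by $\sqrt m=d^{1/(4k+2)}$.*

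For $k=0$ we let $m\to\infty$. For $k\ge1$ we take $m=\lfloor\kappa^{1/k}\rfloor$ and compare with Theorem 2.

**Corollary 6** *If $1\le A<2$, then $R_{\rm cyl}(A,\kappa)=\infty$ for every $\kappa\ge1$. If $2k<A<2k+2$ for an integer $k\ge1$, then*

$$\frac{(2k+2-A)\lfloor\kappa^{1/k}\rfloor}{(k+1)(2k+1)}\le R_{\rm cyl}(A,\kappa)\le R(A,\kappa)\le1+2k\left\lceil\Big(\frac{\kappa}{A-2k}\Big)^{1/k}\right\rceil.$$

### 4.2. Value at Risk

**Theorem 7** *There is an absolute constant $c>0$ such that, for all $\varepsilon>0$ and $\kappa\ge\max(1,1/\varepsilon)$,*

$$R_{\rm VaR}(1+\varepsilon,\kappa)\ge c\Big(1+\frac{\ln(2\kappa)}{\ln(1+\varepsilon)}\Big).$$

Together with Theorem 3, this gives the following.

**Corollary 8** *For $A>1$ and $\kappa\ge\max(1,1/(A-1))$, we have $R_{\rm VaR}(A,\kappa)=\Theta(1+\ln(2\kappa)/\ln A)$ with absolute constants.*

**Remark 9** *The lower bounds persist if an additive constant is allowed in the definition of the ratio. Neither construction uses the learner's initial position, so each can be repeated indefinitely, translated to the final position of the hindsight path.*

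## 5. Conclusion

We have shown that the price of not knowing future client flow depends sharply on the shape of the risk limit. In the worst case over dimensions and cost norms, cylinders lose a power of the distortion, with exponent $1/\lfloor A/2\rfloor$ for $A>2$ away from the even integers. A VaR limit loses only a logarithm, and this is achieved by discounting at many rates at once. Cylinders also admit a polylogarithmic ratio when the limits are comparable and costs are charged on currency pairs.

We have not determined the order of $R(A,\kappa)$ at even integers $A$, and we have no matching lower bound for Theorem 4. Our results concern trading costs under fixed norms. They do not bound drawdowns caused by price movements, and the constants have not been optimised. Changing covariances and an evaluation on FX data are natural next steps.

## Appendix A. Hedging by Revision

**Proof** [of Theorem 2]

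By convexity, the linear interpolation of an admissible path is within risk 1 of $p(s)$ at all real times. Its restrictions to shorter horizons are therefore admissible, so $\mathrm{Opt}(s)$ is nondecreasing. Shifting the last point of a path shows that $|\mathrm{Opt}(s)-\mathrm{Opt}(s')|\le\|p(s)-p(s')\|$ for $s,s'\in[t-1,t]$. Hence $\mathrm{Opt}$ is continuous, and every checkpoint used by the algorithm exists and lies in the observed past.

Let $s\le s'$, and let $y$ be optimal on $[0,s']$. It spends at least $\mathrm{Opt}(s)$ on $[0,s]$. Thus $w=y(s')-y(s)$ satisfies

$$\|w\|\le\mathrm{Opt}(s')-\mathrm{Opt}(s),\qquad|p(s')-p(s)-w|\le2. \tag{2}$$

*Risk.* Applying (2) to $s_i\le t$ and using (1) gives $|p_t-p(s_i)|\le2+\varepsilon$. Since $i_{k-1}=i$,

$$p(s_i)-x_t=\sum_{l=1}^{k-1}\big(p(s_{i_l})-p(s_{i_{l-1}})-w(i_{l-1},i_l)\big).$$

By (2), this has risk at most $2(k-1)$. So $|p_t-x_t|\le2k+\varepsilon$.

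*Cost.* Let $N=\lfloor\mathrm{Opt}_T/\varepsilon\rfloor$. By the triangle inequality, we may let the counter pass through every value $0,1,\ldots,N$ and bound the movement of each term of $x_t$ separately.

The term $w(i_{l-1},i_l)$ changes at most $N/b^{k-1-l}$ times, and its cost norm never exceeds $b^{k-l}\varepsilon$. It contributes at most $2bN\varepsilon$.

The term $p(s_{i_0})$ changes at most $N/b^{k-1}$ times. By (1) and (2), each change costs at most $b^{k-1}\varepsilon+2\kappa$. As $\kappa\le b^k\varepsilon$, this term contributes at most $(1+2b)N\varepsilon$.

The total is at most $(1+2kb)N\varepsilon\le(1+2kb)\mathrm{Opt}_T$. ■

## Appendix B. Discounted Books

For square-summable sequences in $V$, write $[f,g]=\sum_s\langle f_s,g_s\rangle$ and $[f]^2=[f,f]$. The operator $E_\gamma$ is convolution with a probability kernel on the positive integers. With $D=e^{\mathrm i\omega}-1$, the Fourier multipliers of $E_\gamma$ and $H_\gamma=I-E_\gamma$ are

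$$E_\gamma=\frac{\gamma}{\gamma+D},\qquad H_\gamma=\frac{D}{\gamma+D}.$$

We denote an operator and its multiplier by the same letter. Since $\operatorname{Re}D=-|D|^2/2$, we have $|\gamma+D|^2=\gamma^2+(1-\gamma)|D|^2$.

**Lemma 10** *Let $D\neq0$. For $0<\beta\le1/2$, the multipliers $E=E_\beta$, $H=H_\beta$ and $F=3E-2E^2$ satisfy*

$$\operatorname{Re}H=(1-\beta/2)|H|^2,\qquad|F-\bar E|\le4|E||H|^2. \tag{3}$$

*With the parameters of Algorithm 2,*

$$\sum_{j=1}^{J+1}|E_{\beta_j}H_{\beta_j}|^2\le2,\qquad\sum_{j=1}^{J+1}|M_j|^2\le5(b+1)^2. \tag{4}$$

**Proof** Write $1/H=1+\beta/D=a+\mathrm iq$. Then $a=1-\beta/2$, which gives the identity in (3). Since $F=1+H-2H^2$,

$$F-\bar E=2\operatorname{Re}H-2H^2=2H(a\bar H-H)=2H|H|^2\big(a(a-1)+\mathrm i(a+1)q\big).$$

The last bracket has modulus at most $2|a-1+\mathrm iq|=2|E|/|H|$. This proves (3).

With $z=\sqrt2\beta/|D|$, we have $|EH|^2\le2z^2/(1+z^2)^2$. As a function of $\ln z$, the right-hand side is unimodal, with maximum $1/2$ and integral 1. Its sum over a grid of spacing $\ln b\ge1$ is therefore at most $3/2$. The last book adds at most $1/2$, which proves the first bound in (4).

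Finally, $\partial E_\gamma/\partial\gamma=D/(\gamma+D)^2$, and $E_\gamma\to0$ as $\gamma\to0$. All $\gamma_i$ are at most $1/2$, so

$$\sum_{j=1}^J|G_{j-1}-G_j|+|G_J|\le\int_0^\infty\frac{|D|\,d\gamma}{\gamma^2+|D|^2/2}=\frac{\pi}{\sqrt2}.$$

Squaring and using $\pi^2/2<5$ gives the second bound. ■

**Proof** [of Theorem 3]

Fix an optimal admissible path for $T$ rounds, and consider any finite initial sequence of $S$ steps made during those rounds. In this proof, $y_s$ denotes the position of that path in the round containing step $s$. Put $y_s=0$ for $s\le0$ and $y_s=y_S$ for $s>S$. Then

$$Y=\sum_s\|y_s-y_{s-1}\|\le\mathrm{Opt}_T.$$

*Progress at each step.* For $1\le s\le S$, let $u_s=c_s-y_s$. Admissibility says that $|u_s+n_s|\le1$. Hence $|u_s|\le2$ and $-\langle n_s,u_s\rangle\ge|u_s|^2/2$. Also $\langle n_s,c_s-X_s\rangle>\varepsilon$. Therefore

$$\langle n_s,y_s-X_s\rangle\ge\varepsilon+\frac{|u_s|^2}{2}\ge\frac\varepsilon2+\frac{b+1}{8}|u_s|^2. \tag{5}$$

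*Splitting the optimal path into books.* Define sequences $\hat w^j$ and $\hat x^j$ recursively by

$$\hat w^j=(1-\delta)\hat x^j+\delta M_jy,\qquad\hat x^j=E_{\beta_j}\hat w^j.$$

Substituting the first equation into the recursion for the second gives $\hat x^j=E_{\delta\beta_j}M_jy$. The multipliers satisfy $1/G_i=1+Db^i/\delta$, which implies

$$(b+1)G_{j+1}(G_{j-1}-G_j)=G_j(G_{j-1}-G_{j+1}).$$

Consequently $\hat x^j=(G_{j-1}G_j-G_jG_{j+1})y$ for $j\le J$, and $\hat x^{J+1}=G_JG_{J+1}y$. These sequences add up to $G_0G_1y$.

By induction, $(H_\gamma y)_s=\sum_{i\le s}(1-\gamma)^{s-i}(y_i-y_{i-1})$. Averaging increases neither the sum of the cost norms of a sequence nor its total movement. Since $I-G_0G_1=H_{\gamma_0}+G_0H_{\gamma_1}$, we obtain

$$\sum_s\Big|y_s-\sum_j\hat x^j_s\Big|\le\frac{Y}{\gamma_0}+\frac{Y}{\gamma_1}\le\frac{2bY}{\delta}. \tag{6}$$

For $j\le J$ we have $\hat x^j=G_j(H_{\gamma_{j+1}}-H_{\gamma_{j-1}})y$. The difference in brackets applies nonnegative weights of total at most $1/\gamma_{j+1}$ to the increments of $y$. So $\sum_s\|\hat x^j_s\|\le Y/(\delta\beta_j)$. The total movement of $\hat x^j$ is at most $2Y$, because it is a difference of two averages of $y$. From $\beta_j\hat w^j_s=\hat x^j_{s+1}-\hat x^j_s+\beta_j\hat x^j_s$ we get

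$$\beta_j\sum_s\|\hat w^j_s\|\le(2+1/\delta)Y\le2Y/\delta. \tag{7}$$

*The error of one book.* Fix $j\le J+1$ and drop the index. Let $e=w-\hat w$, and set $n$, $u$ and $e$ to zero outside $\{1,\ldots,S\}$. All filters are causal, so this changes no identity at steps up to $S$.

By line 3 of the algorithm, $(r_s-w_s)/\eta$ is a subgradient of $\theta\|\cdot\|$ at $w_s$. Hence

$$\theta(\|w_s\|-\|\hat w_s\|)\le\langle r_s-w_s,e_s\rangle/\eta.$$

Line 2 and the definition of $\hat w$ give, at steps up to $S$,

$$r-w=\eta Fn+\delta Mu-\delta e-(1-\delta)He.$$

Since $\hat x-x=-Ee$ at those steps, the quantity

$$Z=\sum_{s\le S}\Big(\langle n_s,\hat x_s-x_s\rangle+\theta\|w_s\|-\theta\|\hat w_s\|\Big)$$

satisfies

$$Z\le[(F-E^*)n,e]-\frac{1-\delta}{\eta}[He,e]+\frac\delta\eta\big([Mu,e]-[e]^2\big).$$

By Parseval's identity and (3), the first term is at most

$$4[EHn]\,[He]\le8\eta[EHn]^2+\frac{[He]^2}{2\eta}.$$

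The second term equals $-(1-\delta)(1-\beta/2)[He]^2/\eta$, which is at most $-[He]^2/(2\eta)$. The third is at most $\delta[Mu]^2/(4\eta)$. Thus

$$Z\le8\eta[EHn]^2+\frac{\delta}{4\eta}[Mu]^2.$$

*Adding the books.* By (4), Parseval's identity and $[n]^2=S$,

$$\sum_jZ_j\le16\eta S+\frac{5(b+1)^2\delta}{4\eta}[u]^2=\frac{\varepsilon S}{4}+\frac{b+1}{8}[u]^2.$$

Let $B=\sum_{j\le J}\beta_j\sum_{s\le S}\|w^j_s\|$. Inequalities (5), (6) and (7) give

$$\sum_jZ_j\ge\frac{\varepsilon S}{2}+\frac{b+1}{8}[u]^2-\frac{2bY}{\delta}+bB-\frac{2bJY}{\delta}.$$

Comparing the two bounds, we find

$$\frac{\varepsilon S}{4b}+B\le\frac{4JY}{\delta}. \tag{8}$$

In particular, $S$ is bounded in terms of $\mathrm{Opt}_T$, so every round terminates. From now on, let $S$ count all steps in the $T$ rounds.

*Cost.* For $j\le J$, the movement of book $j$ is at most

$$\beta_j\sum_{s\le S}\big(\|w^j_s\|+\|x^j_s\|\big)\le2\beta_j\sum_{s\le S}\|w^j_s\|.$$

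These books therefore cost at most $2B$ together.

In the last book $w=r$, so

$$x^{J+1}=G_{J+1}G_Jy+G_{J+1}f,\qquad f=G_Ju+(\eta/\delta)F_{J+1}n.$$

The first summand has total movement at most $Y$. Since $b\ge3$, we have $|f_s|\le2+5\eta/\delta\le68b$. Each increment of the second summand therefore costs at most

$$2\kappa\gamma_{J+1}\cdot68b\le136\,\delta\le\frac{\varepsilon}{4b},$$

where we used $\kappa\le b^J$. By (8),

$$\mathrm{Cost}_T(\mathcal L)\le2B+Y+\frac{\varepsilon S}{4b}\le\Big(1+\frac{8J}{\delta}\Big)Y.$$

It remains to note that $8/\delta=5120(1+4/\varepsilon)$. The stated order follows by treating $\varepsilon\le1$ and $\varepsilon>1$ separately. ■

## Appendix C. Currency Pairs

**Proof** [of Theorem 4]

Fix $\tau$ and an optimal admissible path $y$, interpolated linearly along with $p$. We follow the potential $\Phi(y-x^\tau)$, which is nonnegative and starts at 0.

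For the inner product weighted by $L$, the $Q_s$ are mutually orthogonal projections with sum $I-P_h$. Put $f=(y-x^\tau)/L$ and $q=\sum_s2^sQ_sf$. Then $P_hf=0$, because $y-x^\tau\in V$. For $v\in V$,

$$\Phi(y-x^\tau+v)=\Phi(y-x^\tau)+q\cdot v+\Phi(v).$$

*Trades of the learner.* We have

$$q\cdot g_i=\sum_s2^{-s}(Q_sq)_i=\sum_s(Q_sf)_i=f_i.$$

This identity holds for every $f$ with $P_hf=0$, so $g_i\ne0$. As $\Phi$ is positive definite on $V$, the step size $\lambda_i=\varepsilon/(2\Phi(g_i))$ is well defined.

Suppose that currency $i$ triggers a trade with sign $\sigma$. Admissibility of $y$ gives $\sigma f_i>\varepsilon$. The potential therefore changes by

$$-\lambda_i\sigma f_i+\lambda_i^2\Phi(g_i)\le-\lambda_i\varepsilon/2.$$

In particular, each loop terminates.

Let $W_s$ be the sum of the limits in the level-$s$ class of $i$. To turn $\nu_{i,s-1}$ into $\nu_{i,s}$, we move mass $1-W_{s-1}/W_s$ over a distance of at most $2^s$. Hence

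$$\|g_i\|_\tau\le\sum_s\Big(1-\frac{W_{s-1}}{W_s}\Big)\le\ln\frac{W_h}{W_0}\le\Lambda.$$

The $\tau$-cost of a trade is thus at most $2\Lambda/\varepsilon$ times the fall in potential that it causes.

*Moves of $y$.* Throughout one increment of $p$ we have $|y-x^\tau|\le1+1+(1+\varepsilon)\le4$. So all entries of $Q_sf$ are at most 8 in absolute value. If $\tau(i,j)=2^r$, then $(Q_sf)_i=(Q_sf)_j$ for $s>r$, and

$$|q_i-q_j|\le16\sum_{s=1}^r2^s\le32\,\tau(i,j).$$

It follows that $q\cdot v\le32\|v\|_\tau$ for all $v\in V$. Integrating along the move, the potential rises by at most 32 times the $\tau$-cost of that move.

The total $\tau$-cost of $x^\tau$ is therefore at most $(64\Lambda/\varepsilon)\sum_t\|y_t-y_{t-1}\|_\tau$. The properties of the embedding give $\|v\|_\rho\le\|v\|_\tau$ and $\mathbb E\|v\|_\tau\le O(\ln d)\|v\|_\rho$. Averaging over $\tau$ and using the convexity of both norms completes the proof. ■

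## Appendix D. Lower Bound for Cylinders

**Proof** [of Theorem 5]

*The norm.* Split the $m^{2k+1}$ coordinates into $m$ equal blocks of level $k$. Split each block of level $j\ge1$ into $m$ *rows*, each consisting of $m$ blocks of level $j-1$. A level-$j$ block has $m^{2j}$ coordinates.

Write $\mu_U(v)$ for the average of $v$ over a set $U$. Let $\|v\|$ be the largest of the numbers $|v_i|$ and $m^j|\mu_U(v)|$, where $1\le j\le k$ and $U$ is a row of a level-$j$ block. The distortion is at most $m^k$.

Both this norm and the Euclidean norm dominate $\max_i|v_i|$. For every block $S$ of level $j\ge1$, both also satisfy

$$\frac1m\sum_{U\text{ row of }S}|\mu_U(v)|\le m^{-j}\|v\|. \tag{9}$$

In the Euclidean case this follows from the Cauchy–Schwarz inequality.

*The flow.* Nature takes the level-$k$ blocks in turn. Before starting a block $S$, it chooses $\sigma\in\{-1,1\}$ with $\sigma\mu_S(x)\le0$, where $x$ is the learner's current hedge. This is the sign choice in the hypercube example of Friedman and Linial (1993). It then *visits* $S$, using that sign throughout the visit.

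A visit to a level-$j$ block $S$ begins with one round in which $p$ is set to $\sigma(2(k-j)+2)$ on $S$ and left unchanged elsewhere. If $j\ge1$, nature then takes the rows of $S$ in turn. In each row it visits one block $S'$ that minimises $\sigma\mu_{S'}(x)$ for the current hedge $x$. Altogether $m^{k+1-j}$ blocks of level $j$ are visited.

*The hindsight cost.* At the start, move $y$ to the eventual sign $\sigma$ on every level-$k$ block. When a visit to a block $S$ of level $j\ge1$ begins, add $2\sigma$ on those $m$ sub-blocks of $S$ that will be visited.

By induction, $y=\sigma(2(k-j)+1)$ on a level-$j$ block when its visit begins. After the addition, or immediately if $j=0$, each coordinate of that block differs from $p$ by 1. The same is true on level-$k$ blocks not yet visited. So $y$ is admissible.

For the constructed norm, the initial move costs $m^k$. An addition at level $j$ costs at most $2m^{j-1}$, for the following reasons.

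* Single coordinates and rows of levels below $j$ contribute at most $2m^{j-1}$.
* A row of level $j$ has average at most $2/m$ in absolute value.
* The addition is supported on $m^{2j-1}$ coordinates, so a row of level $i>j$ contributes at most $2m^{2j-i}\le2m^{j-1}$.

Hence $\mathrm{Opt}\le(2k+1)m^k$. For the Euclidean norm, the initial move costs $m^{k+1/2}$ and an addition costs $2m^{j-1/2}$, so $\mathrm{Opt}\le(2k+1)m^{k+1/2}$.

*The learner's cost.* For a visited block $S$, let $a(S)$ be the value of $\sigma\mu_S(x)$ just before the visit. Let $C(S)$ be the learner's cost during the visit, and let $C$ be its total cost.

Suppose that $S$ has level $j\ge1$. If $S'$ is chosen from the row $U$, then $a(S')$ is at most the value of $\sigma\mu_U(x)$ at the moment of choice. This exceeds its value before the visit to $S$ by at most $\sum_t|\mu_U(x_t-x_{t-1})|$, where $t$ ranges over the visit to $S$. Averaging over the rows and using (9) gives

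$$\frac1m\sum_{S'}a(S')\le a(S)+m^{-j}C(S).$$

If $S$ has level 0, the learner's limit forces $2k+2-A\le a(S)+C(S)$.

Let $a_j$ be the mean of $a(S)$ over the visited level-$j$ blocks. Their visits are disjoint in time, so

$$a_k\le0,\qquad a_{j-1}\le a_j+\frac{C}{m^{k+1}}\quad(1\le j\le k),\qquad2k+2-A\le a_0+\frac{C}{m^{k+1}}.$$

Thus $C\ge(2k+2-A)m^{k+1}/(k+1)$. Dividing by the bounds on $\mathrm{Opt}$ proves both claims. ■

## Appendix E. Lower Bound for Value at Risk

**Proof** [of Theorem 7]

If $\varepsilon\le1/64$, put $r=1$ and $m=\lfloor1/(64\varepsilon)\rfloor$. Otherwise put $m=1$ and $r=\lceil64\max(\varepsilon,\varepsilon^2)\rceil$. In both cases

$$64m\varepsilon^2/r\le h,\qquad\text{where }h=\min(\varepsilon,1). \tag{10}$$

For each integer $J\ge1$, we will force the ratio $mJ/4$ with distortion at most $2\sqrt m\,(2r)^J$.

*Coordinates.* Let $T=m(2r)^J$. For $j=1,\ldots,J+1$, divide the $T$ rounds into consecutive level-$j$ intervals of length $\ell_j=m(2r)^{j-1}$. Each interval above level 1 has $2r$ children, and we call the first $r$ of them *early*.

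Give each early interval $I$ its own $m$ coordinates, and write $I_i=I$ for each such coordinate $i$. Divide the $r|I|$ rounds immediately after $I$ into $m$ equal consecutive windows $W_i$, one for each of these coordinates. The windows lie inside the parent of $I$, and $|W_i|=r|I_i|/m$.

At round $t$, we call coordinate $i$

* *active* if $t\in W_i$,
* *revealed* if $t\ge\min W_i$,
* *hidden* if $\min I_i\le t<\min W_i$.

The active coordinates have pairwise disjoint intervals $I_i$. Indeed, each interval has at most one active coordinate. If $I_i\subsetneq I_{i'}$, then $W_i\subseteq I_{i'}$, which is disjoint from $W_{i'}$.

The number $q_t$ of active coordinates satisfies

$$q_t\le rJ,\qquad\sum_tq_t=\sum_i|W_i|=rJT/2.$$

At most $m$ coordinates per level are hidden at any time. For $m=1$, a hidden coordinate has $t\in I_i$. For $r=1$, it has $t$ in the parent of $I_i$, and that parent has only one early child.

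*The norms.* Risk is the standard Euclidean norm. The cost is

$$\|v\|=\max_{\mathcal A}\sum_{i\in\mathcal A}|I_i|\,|v_i|,$$

where $\mathcal A$ ranges over sets of coordinates with pairwise disjoint intervals. Clearly $\|v\|\le T|v|$. Choosing a largest coordinate from each early interval of one level shows that

$$|v|^2\le m\sum_{j\le J}\frac{\|v\|^2}{\ell_j^2}\le\frac{4\|v\|^2}{m}.$$

The distortion is therefore at most $2T/\sqrt m=2\sqrt m\,(2r)^J$.

*The flow.* Let $a=8\varepsilon/\sqrt{rJ}$. At round $t=\min W_i$, nature chooses a sign $\sigma_i$ with $\sigma_ix_{t-1,i}\le0$. In every round it announces

$$p_t=a\sum_{i\text{ revealed}}\sigma_i\mathbf e_i+\sqrt{1-h}\;n_t,\qquad n_t=q_t^{-1/2}\sum_{i\text{ active}}\sigma_i\mathbf e_i,$$

with $n_t=0$ if $q_t=0$.

*The hindsight cost.* Let coordinate $i$ of $y$ move by $a\sigma_i/|I_i|$ in each round of $I_i$. The intervals of all coordinates moving in round $t$ contain $t$, so that round costs at most $a$.

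The hidden part of $y_t$ is orthogonal to $n_t$. By (10), its squared norm is at most $mJa^2\le h$. Hence $|p_t-y_t|\le1$, and $\mathrm{Opt}_T\le aT$.

*The learner's cost.* The limit gives $\langle n_t,p_t-x_t\rangle\le1+\varepsilon$. Since $1+\varepsilon-\sqrt{1-h}\le2\varepsilon$, we have in every round

$$\sum_{i\text{ active}}\sigma_ix_{t,i}\ge aq_t-2\varepsilon\sqrt{q_t}\ge a\Big(q_t-\frac{rJ}4\Big).$$

Let $B_i=\sum_{t\in W_i}|x_{t,i}-x_{t-1,i}|$. By the choice of $\sigma_i$, we have $\sigma_ix_{t,i}\le B_i$ throughout $W_i$. Summing over $t$ gives $\sum_i|W_i|B_i\ge arJT/4$. The active coordinates form an allowed set $\mathcal A$ in every round, so

$$\mathrm{Cost}_T(\mathcal L)\ge\sum_i|I_i|B_i=\frac mr\sum_i|W_i|B_i\ge\frac{mJ}{4}\,aT.$$

*Choice of $J$.* Take $J=\lfloor\ln(\kappa/(2\sqrt m))/\ln(2r)\rfloor$.

If $\varepsilon\le1/64$, then $\kappa\ge1/\varepsilon$ implies $\kappa/(2\sqrt m)\ge4\sqrt\kappa$. So $J\ge1+\frac12\log_2\kappa$. As $m\ge1/(128\varepsilon)$, the ratio is $\Omega(\ln(2\kappa)/\varepsilon)$, as required.

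If $\varepsilon>1/64$, then $\ln(2r)=O(\ln(1+\varepsilon))$. We also have $R_{\rm VaR}\ge1$, as a single arbitrarily large order in one asset shows. Hence, whether or not $J\ge1$,

$$R_{\rm VaR}(1+\varepsilon,\kappa)\ge\max(1,J/4)=\Omega\Big(1+\frac{\ln(2\kappa)}{\ln(1+\varepsilon)}\Big).\qquad■$$
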